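# The vectorial Weierstrass theorem in $\mathbb{R}^q$. A short proof without Zorn's lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heyde and Löhne proved that a vector optimization problem with a lower semicontinuous objective and a nonempty compact feasible set has a solution. By this they mean a set of efficient points which yields all minimal values and attains the infimum in the lattice of self-infimal sets. The objective takes values in $\mathbb{R}^q\cup\{\pm\infty\}$, ordered by a closed convex pointed cone with nonempty interior, and semicontinuity may be understood in any of five equivalent ways.

We give a short self-contained proof of this theorem, including the equivalence. One explicit real function, independent of the objective and the feasible set, reduces the existence statement to the scalar Weierstrass theorem. No form of the axiom of choice is used.

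## 1 Introduction

In vector optimization, minimality and attainment of the infimum are different requirements. The solution concept of Heyde and Löhne [6] asks for both, and their main result [6, Theorem 6.2] is an existence theorem of Weierstrass type. Later accounts and set-valued versions can be found in [8, 5].

The proof in [6] has two parts. Seven auxiliary statements establish the equivalence of five notions of lower semicontinuity. Zorn's lemma and the finite intersection property then provide a minimal value below any given value, by an argument which goes back to Wallace [13]. To our knowledge, the later accounts follow the same route.

There are more elementary arguments for related results. Pourkarimi and Soleimani-damaneh [11] avoid Zorn's lemma by minimizing a linear functional over a compact lower section of the image set. Under the assumptions of [6], however, these sections need not be compact. Crespi, Hamel, Rocca and Schrage [4] deduce an existence result from the scalar Weierstrass theorem, but for a different solution concept.

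Our proof rests on the observation that, for a closed convex pointed cone with nonempty interior, a value is determined by the rational vectors above it. We give summable positive weights to the rational vectors and assign to each value the total weight of those which are *not* above it. This scalarization is strictly increasing, and it turns an objective with closed level sets into a lower semicontinuous real function. The scalar Weierstrass theorem does the rest. We need neither chains nor dual cones nor compactness in the image space, and the values $\pm\infty$ are covered by the same formula.

The ingredients are known. Series of this kind come from utility theory; see Rader [12] and, for orderings which are not total, [1]. Obtaining maximal elements by optimizing such a utility is the subject of, e.g., [3], and minimizing over a lower section is the standard device used in [11]. Our contribution is to apply these ideas to the rational levels and so obtain the whole theorem of [6] by elementary means.

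Section 2 contains the definitions. The five semicontinuity notions are shown to be equivalent in Section 3, and the existence theorem is proved in Section 4. The examples in Section 5 are not part of the proof and serve to compare it with the earlier arguments.

## 2 The lattice $\mathcal{I}$ and the solution concept

This section recalls what is needed to state the theorem. Throughout, $X$ is an arbitrary topological space, $A\subseteq X$ is nonempty, and $C\subsetneq\mathbb{R}^q$ is a closed convex pointed cone with nonempty interior. We fix $e\in\operatorname{int}C$. We write $y\le y'$ if $y'-y\in C$, and obtain $\overline{\mathbb{R}^q}$ by adding a least element $-\infty$ and a greatest element $+\infty$. The problem under consideration is:

$$\text{Minimize } f:X\to\overline{\mathbb{R}^q}\text{ over } A. \tag{1}$$

For $z\in\overline{\mathbb{R}^q}$ let
$$U(z):=\{y\in\mathbb{R}^q\mid z\le y\}.$$
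This is the closed set $z+C$ if $z$ is finite, while $U(-\infty)=\mathbb{R}^q$ and $U(+\infty)=\emptyset$. The *upper closure* and the *infimal set* of $B\subseteq\overline{\mathbb{R}^q}$ are

$$\operatorname{Cl}_+B:=\operatorname{cl}\bigcup_{z\in B}U(z),\qquad
\operatorname{Inf}B:=\begin{cases}\{-\infty\}&\text{if }\operatorname{Cl}_+B=\mathbb{R}^q,\\ \{+\infty\}&\text{if }\operatorname{Cl}_+B=\emptyset,\\ \operatorname{wMin}\operatorname{Cl}_+B&\text{otherwise,}\end{cases}$$

where $\operatorname{wMin}P:=\{p\in P\mid (p-\operatorname{int}C)\cap P=\emptyset\}$. The family $\mathcal{I}$ of *self-infimal* sets consists of all $B$ with $\operatorname{Inf}B=B$. For $B,B'\in\mathcal{I}$ we write $B\preccurlyeq B'$ if $\operatorname{Cl}_+B\supseteq\operatorname{Cl}_+B'$.

Let $\mathcal{F}$ be the family of closed sets $P\subseteq\mathbb{R}^q$ with $P+C\subseteq P$. Under $\supseteq$ it is a complete lattice, in which infima are closures of unions and suprema are intersections. The following known fact makes infima in $\mathcal{I}$ meaningful. We include a proof for completeness.

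**Proposition 2.1** ([9], see also [10])**.** *For every $B\subseteq\overline{\mathbb{R}^q}$ we have $\operatorname{Cl}_+\operatorname{Inf}B=\operatorname{Cl}_+B$ and $\operatorname{Inf}B\in\mathcal{I}$. The map $\operatorname{Cl}_+$ is an order isomorphism from $(\mathcal{I},\preccurlyeq)$ onto $(\mathcal{F},\supseteq)$.*

*Proof.* Put $P:=\operatorname{Cl}_+B\in\mathcal{F}$. The formula is clear if $P$ is $\emptyset$ or $\mathbb{R}^q$. Otherwise it suffices to show $P\subseteq\operatorname{wMin}P+C$. Let $y\in P$ and $v\in\mathbb{R}^q\setminus P$. For large $t$ we have $y-te\le v$, hence $y-te\notin P$. So there is a largest $t\ge0$ with $p:=y-te\in P$. This point is not interior to $P$, so it lies outside the open set $P+\operatorname{int}C\subseteq P$. Thus $p\in\operatorname{wMin}P$, which proves the formula.

Since $\operatorname{Inf}B$ depends only on $\operatorname{Cl}_+B$, we get $\operatorname{Inf}\operatorname{Inf}B=\operatorname{Inf}B$, and $\operatorname{Cl}_+$ is injective on $\mathcal{I}$. It is onto because $P=\operatorname{Cl}_+\operatorname{Inf}P$ for $P\in\mathcal{F}$. The orderings correspond by definition. □

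In particular $\operatorname{Cl}_+\operatorname{Inf}\{z\}=U(z)$, and for all $z,z'\in\overline{\mathbb{R}^q}$,

$$z\le z'\iff U(z)\supseteq U(z')\iff\operatorname{Inf}\{z\}\preccurlyeq\operatorname{Inf}\{z'\}. \tag{2}$$

The *lattice extension* of $f$ is the function $\bar f:X\to\mathcal{I}$, $\bar f(x):=\operatorname{Inf}\{f(x)\}$. We write $f[A]$ for the image of $A$, $\operatorname{Min}$ for the set of minimal elements, and $\operatorname{Eff}(f,A):=\{x\in A\mid f(x)\in\operatorname{Min}f[A]\}$ for the set of *efficient* points.

**Definition 2.2** ([6])**.** A *solution* of (1) is a nonempty set $\bar X\subseteq A$ such that
$$\bar f[\bar X]=\operatorname{Min}\bar f[A]\qquad\text{and}\qquad\inf\bar f[\bar X]=\inf\bar f[A].$$

In [6] the second condition is phrased as attainment in $\bar X$ of the infimum of $F(M):=\inf\bar f[M]$ over all $M\subseteq A$. This is the same condition, since $F(A)$ is the least of these values.

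## 3 Semicontinuity

We next prove the equivalence of the five admissible hypotheses [6, Theorem 6.1]. The level sets of a function $g$ from $X$ into a partially ordered set are $\mathcal{L}_g(z):=\{x\in X\mid g(x)\le z\}$. The epigraph of $f$ is $\operatorname{epi}f:=\{(x,y)\in X\times\mathbb{R}^q\mid f(x)\le y\}$, so that

$$\operatorname{Cl}_+\bar f(x)=U(f(x))=\{y\mid(x,y)\in\operatorname{epi}f\}. \tag{3}$$

With $\mathcal{N}(x_0)$ a neighborhood base of $x_0$, we set $\liminf_{x\to x_0}\bar f(x):=\sup_{N\in\mathcal{N}(x_0)}\inf\bar f[N]$.

**Theorem 3.1.** *For every $f:X\to\overline{\mathbb{R}^q}$ the following conditions are equivalent:*

*(i) $\operatorname{epi}f$ is closed.*

*(ii) $\mathcal{L}_f(z)$ is closed for all $z\in\overline{\mathbb{R}^q}$.*

*(iii) $\mathcal{L}_f(y)$ is closed for all $y\in\mathbb{R}^q$.*

*(iv) $\mathcal{L}_{\bar f}(B)$ is closed for all $B\in\mathcal{I}$.*

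*(v) $\bar f(x_0)\preccurlyeq\liminf_{x\to x_0}\bar f(x)$ for all $x_0\in X$.*

*Proof.* (i) ⇒ (iv). By (3), $\mathcal{L}_{\bar f}(B)$ is the intersection of the closed sets $\{x\mid(x,y)\in\operatorname{epi}f\}$, $y\in\operatorname{Cl}_+B$.

(iv) ⇒ (ii) ⇒ (iii). By (2), $\mathcal{L}_f(z)=\mathcal{L}_{\bar f}(\operatorname{Inf}\{z\})$. The second implication is trivial.

(iii) ⇒ (i). Let $(x,y)\notin\operatorname{epi}f$. The closed set $U(f(x))$ misses $y$, so it misses $r:=y+te$ for some $t>0$. Then $(X\setminus\mathcal{L}_f(r))\times(r-\operatorname{int}C)$ is an open neighborhood of $(x,y)$. It is disjoint from $\operatorname{epi}f$, because $f(x')\le y'\le r$ implies $x'\in\mathcal{L}_f(r)$.

(i) ⇔ (v). By Proposition 2.1 and (3),
$$\operatorname{Cl}_+\liminf_{x\to x_0}\bar f(x)=\bigcap_{N\in\mathcal{N}(x_0)}\operatorname{cl}\bigcup_{x\in N}U(f(x))=\{y\mid(x_0,y)\in\operatorname{cl}\operatorname{epi}f\}.$$
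Indeed, $y$ belongs to either of the last two sets exactly when every product of a neighborhood of $x_0$ and a neighborhood of $y$ meets $\operatorname{epi}f$. In view of (3), condition (v) says that $\operatorname{epi}f\supseteq\operatorname{cl}\operatorname{epi}f$. □

**Remark 3.2.** The ideas behind these steps occur in [6, Propositions 5.6, 5.11 and 5.12]. The saving comes from passing through the epigraph. The interior point argument is then needed only once, and the separate comparison of (iv) with (v) in [6, Propositions 5.3 and 5.14] drops out.

## 4 Reduction to the scalar Weierstrass theorem

We now turn to existence. Fix an enumeration $r_1,r_2,\dots$ of $\mathbb{Q}^q$ and define

$$\psi:\overline{\mathbb{R}^q}\to[0,1],\qquad\psi(z):=\sum_{n:\ z\not\le r_n}2^{-n}.$$

**Proposition 4.1.** *If $z\le z'$ and $z\ne z'$, then $\psi(z)<\psi(z')$. If the sets $\mathcal{L}_f(r_n)$ are closed, then $\psi\circ f$ is lower semicontinuous.*

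*Proof.* Together with a point $y$, the closed set $U(z)$ contains the open set $y+\operatorname{int}C$, which has $y$ in its closure. Hence every set $U(z)$ is the closure of its rational points. The strict inclusion $U(z')\subsetneq U(z)$ given by (2) therefore remains strict after intersection with $\mathbb{Q}^q$, and $\psi(z)<\psi(z')$ follows.

For the second claim, write
$$\psi\circ f=\sup_m\ \sum_{n=1}^m2^{-n}\,\mathbf{1}_{X\setminus\mathcal{L}_f(r_n)}.$$
Characteristic functions of open sets are lower semicontinuous, and this property is preserved by positive linear combinations and by suprema. □

The scalar Weierstrass theorem states that a lower semicontinuous real function $g$ attains its minimum on a nonempty compact space $K$. (Otherwise the open sets $\{g>g(x)\}$, $x\in K$, would cover $K$ and have no finite subcover.)

**Theorem 4.2** ([6, Theorem 6.2])**.** *Let $A\subseteq X$ be nonempty and compact, and let $f:X\to\overline{\mathbb{R}^q}$ satisfy one of the conditions of Theorem 3.1. Then $\operatorname{Eff}(f,A)$ is a solution of* (1)*.*

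*Proof.* By Theorem 3.1, all level sets of $f$ are closed. Let $a\in A$. The set $K:=A\cap\mathcal{L}_f(f(a))$ is compact and contains $a$, so the lower semicontinuous function $\psi\circ f$ attains its minimum over $K$ at some $\bar x$. If $x\in A$ and $f(x)\le f(\bar x)$, then $x\in K$. Hence $\psi(f(x))\ge\psi(f(\bar x))$, and Proposition 4.1 forces $f(x)=f(\bar x)$. Thus for every $a\in A$ there is an efficient point $\bar x$ with $f(\bar x)\le f(a)$.

It follows that $\bar X:=\operatorname{Eff}(f,A)$ is nonempty. By (2), it also follows that $\bar f[\bar X]$ and $\bar f[A]$ have the same lower bounds, and so the same infimum. Finally, (2) gives $\bar f[\bar X]=\operatorname{Min}\bar f[A]$. □

## 5 Comparison with the earlier arguments

The first example shows why the linear scalarization of [11] cannot simply take the place of $\psi$.

**Example 5.1.** Let $X=A=[0,1]$. For $q=1$ and $C=\mathbb{R}_+$, put $f(0)=-1$ and $f(x)=x$ for $x>0$. The level sets are closed, but the lower section $f[A]\cap(f(1)-C)=\{-1\}\cup(0,1]$ is not compact.

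For $q=2$ and $C=\mathbb{R}^2_+$, put $f(0)=(0,0)^T$ and $f(x)=(1/x,-1/x^2)^T$ for $x>0$. For $y\in\mathbb{R}^2$ the set $\mathcal{L}_f(y)\setminus\{0\}$ is bounded away from $0$ and is therefore closed by continuity. So Theorem 4.2 applies. But for all $w_1,w_2>0$ we have $w^Tf(x)\to-\infty$ as $x\downarrow0$. No strictly increasing linear functional makes $f$ lower semicontinuous.

The proof in [6] passes through the following principle [6, Proposition 5.15]: if a function from a compact space into a partially ordered set has closed level sets, then each of its values lies above a minimal value. Statements of this kind are known to be tied to the axiom of choice; see [2, 14]. The next example shows directly that this principle, unlike Theorem 4.2, has no choice-free proof.

**Example 5.2.** We argue in ZF. By Hartogs' theorem there is an ordinal $\kappa$ which admits no injection into $[0,1]$. Order $X:=[0,1]^\kappa$ lexicographically. Every $M\subseteq X$ has a supremum $s$, given recursively by
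$$s(\alpha)=\sup\{x(\alpha)\mid x\in M,\ x|_\alpha=s|_\alpha\},\qquad\sup\emptyset:=0.$$
Hence $X$ is compact in the order topology, by the same supremum argument as for $[0,1]$.

Let $Z$ be the set of injective maps from nonzero ordinals into $[0,1]$, with $p\le p'$ if $p$ extends $p'$. Let $f(x)\in Z$ be the longest injective initial segment of $x\in X$. Then $\mathcal{L}_f(p)$ is the closed interval between the continuation of $p$ by zeros and its continuation by ones. Continuing $p$ by the constant $p(0)$ shows that $f[X]=Z$.

A minimal value of $f$ has no proper extension in $Z$. It is therefore onto and well-orders $[0,1]$. If ZF is consistent, it does not prove that such a well-ordering exists [7].

## 6 Final Remarks

Sections 2 to 4 make no use of the axiom of choice, compactness being understood in terms of open covers. In particular, the proof of Theorem 4.2 needs a minimizer for each single $a\in A$, but no simultaneous selection of minimizers.

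Finite dimension enters only through the dense sequence $(r_n)$. The same proofs therefore apply when $\mathbb{R}^q$ is replaced by a separable real topological vector space, with the same assumptions on $C$. We make no claim for nonseparable spaces, and by Example 5.2 no choice-free argument can cover arbitrary partially ordered image sets. Neither case is part of the theorem of [6].
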